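# OPTIMALITY OF THE KNOWLEDGE-GRADIENT POLICY FOR ANY NUMBER OF ALTERNATIVES UNDER SYMMETRIC LEARNING

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the problem of spending $N$ sequential measurements on $M$ alternatives and then selecting $k$ of them. We prove that the myopic knowledge-gradient policy, with a specified tie-breaking rule, is exactly optimal for all $M$, $N$, and $k$ when the posterior means move independently under one time-homogeneous kernel satisfying a symmetry condition. The condition holds for two-point priors with normal noise, for symmetric random walks, and for regular diffusion martingales. For normal measurements with common variance, when a known standard separates good from bad alternatives by a margin on each side, the same rule applied to cumulative sums is exactly minimax. This holds simultaneously for every budget, margin, noise variance, and number of good alternatives. For independent normal priors with common known noise variance and $k=1$, we bound the policy's suboptimality uniformly in the prior means. For prior gaps within reach of the measurements, we show that the policy is optimal in the limit of weak information if and only if all alternatives but at most one share the largest prior variance, where exactly known alternatives count as one.

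**Key words.** ranking and selection, knowledge gradient, myopic policy, minimax selection

**AMS subject classifications.** 62F07, 62F15, 62L05, 90C39

## 1. Introduction.

A decision maker may take $N$ noisy measurements, one at a time, of $M$ alternatives whose values are unknown, and must then select $k$ of the alternatives. The case $k=1$ is the usual ranking and selection problem. The best measurement policy solves a dynamic program whose dimension grows with $M$, and so simple rules are used in its place. We ask when one-step look-ahead is in fact optimal. Three situations motivate the models we study:

(i) A library of compounds is screened with a noisy assay. Each compound is active or inactive, and $k$ of them will be passed on for development.

(ii) The value of each of several designs is a sum of many independent components, and each test reveals one component.

(iii) Versions of a product are compared in an experiment so noisy that the whole budget resolves only a small part of the prior uncertainty.

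The knowledge-gradient (KG) policy of Gupta and Miescke [10] chooses each measurement as though it were the last. Frazier, Powell, and Dayanik [8] proved, for independent normal priors, that it is optimal at every horizon when $M=2$, and also when measurements are noiseless and the priors are ordered. Their tool is *persistence*: the alternative preferred by KG must remain preferred when another is measured. With noise and three or more alternatives this generally fails, because the measured alternative can overtake the others.

We show that a weaker form of persistence is enough. Call the alternatives ranked $k$ and $k+1$ the *boundary*. Whichever alternative is measured, some other alternative on the boundary is certain to stay there. In section 4 we deduce that if both boundary alternatives are always optimal for one measurement, then both are optimal for every horizon. This has three consequences.

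In section 5 we consider posterior means that move independently under a common time-homogeneous kernel. We call learning *symmetric* if measuring an alternative with mean $a$ against a rival with mean $b$ is worth as much as the reverse. Under symmetric learning, every policy that measures on the boundary is exactly optimal, for all $M$, $N$, $k$, and all prior means. KG is such a policy.

In section 6 we drop the prior. Measurements are normal with common variance, and each true mean is at least $\delta$ above or at least $\delta$ below a known standard. We rank alternatives by their cumulative excess over the standard and measure on the boundary. This one procedure maximizes the worst-case expectation of every nondecreasing function of the number of good alternatives selected. It needs no knowledge of $\delta$, the variance, the number of good alternatives, or the budget.

In section 7 we return to the independent normal priors of [8], with $k=1$. Learning is no longer time homogeneous, and we obtain a bound instead of exact optimality. If all alternatives but at most one share the largest prior variance, KG loses at most $6\sigma\sqrt{N\tau}$. Here $\sigma$ is the largest standard deviation of a one-step change in a posterior mean, and $\tau$ is the precision of the whole budget divided by the smallest prior precision. The bound does not depend on $M$ or on the means. It makes KG asymptotically optimal as $\tau\to0$, provided the gap between the two largest prior means is $O(\sigma\sqrt N)$. Once redundant known alternatives are deleted, no other pattern of prior variances has this property.

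## 2. Literature review.

Much of the later theory of KG concerns long horizons. Its limiting allocation is found in [17], and bounds on its allocation and error probability are given in [15]. A finite-horizon comparison with the optimal policy is made in [19] under a submodularity assumption. The value of information can fail to be concave, and [7] explains how this can hurt myopic policies. We assume neither concavity nor submodularity. Our interchange argument is adapted from Theorem 7.1 of [8].

The closest exact result is due to Castañón [4]. When exactly one of $M$ locations holds a target and the two observation densities are mirror images, he showed that searching either of the two most likely locations is optimal over a fixed horizon. For normal noise, this is the Bayesian part of our Theorem 6.1 with one good alternative and $k=1$. To our knowledge, the results for arbitrary numbers of good and selected alternatives, the minimax property over composite hypotheses, and the theorem for general symmetric kernels are new.

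Related search problems have been solved under other criteria. Chandrasekaran and Karp [5] minimize the expected time to find a good coin among independent coins of two types, and [22] studies a similar criterion. Asymptotically optimal search for several anomalies is treated in [6]. Brownian scanning is studied over a fixed horizon in [21] and under a mean-time budget in [23]. Costly search with Brownian or two-point beliefs is analyzed in [12] and [13]. The top-two algorithms of [16] also divide effort between a leader and a challenger, with asymptotic guarantees.

The frequentist formulation of selection begins with [2]. Classical optimality results such as [1] and [9] concern the terminal decision or elimination when the surviving populations are sampled equally. In section 6 the comparison is with all adaptive sampling rules.

The Brownian counterpart of the value function in section 7.1 was found by Kobzar, Kohn, and Wang [14] in work on prediction with expert advice. They solve $\psi_t+\kappa\max_i\partial_i^2\psi=0$ explicitly, and the leading coordinate attains the maximum. Our discrete formula follows the pattern of the bandit value formulas in [20] and [11].

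## 3. Problem formulation.

We use one abstract model, in which each alternative is summarized by a real score.

### 3.1. A formal model.

Fix $1\le k<M$ and an interval $I\subseteq\mathbb R$. The state is a vector $s\in I^M$. Measuring alternative $x$ replaces $s_x$ by a draw from a Markov kernel on $I$ and leaves the other scores unchanged. We write $X^a$ for a draw from this kernel when the old score is $a$. For a function $V$ of the state, let

$$P_xV(s):=\mathbb E\,V(s_1,\dots,s_{x-1},X^{s_x},s_{x+1},\dots,s_M).$$

After $N$ measurements we receive $V_0(s^N)$. We assume that $V_0$ is integrable after every fixed finite sequence of measurements from every state. Fubini's theorem then gives

$$P_xP_y=P_yP_x \tag{1}$$

on all functions used below. Policies may depend on the entire past and may randomize.

We rank alternatives by decreasing score, breaking ties by index. The *boundary alternatives* are those with ranks $k$ and $k+1$. A *boundary policy* always measures one of them, and may choose between the two in any way.

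### 3.2. Dynamic program.

We index value functions by the number of measurements remaining:

$$V_n(s):=\max_xP_xV_{n-1}(s),\qquad n\ge1. \tag{2}$$

The optimal expected reward is $V_N(s^0)$, and any policy that always attains the maximum in (2) is optimal. The KG policy measures

$$X^{KG}(s)\in\arg\max_xP_xV_0(s).$$

We break ties in favor of a boundary alternative.

## 4. Persistence of the boundary.

For an alternative $y$, define the *pivot of $y$* to be the alternative ranked $k$th among the $M-1$ alternatives other than $y$.

**LEMMA 4.1.** *The pivot of $y$ does not depend on $s_y$, and it is a boundary alternative for every value of $s_y$. The two boundary alternatives are each other's pivots.*

*Proof.* Inserting $y$ into the ranking of the others either leaves the pivot at rank $k$ or moves it to rank $k+1$. If $y$ occupies one of these ranks, the pivot occupies the other. $\square$

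**THEOREM 4.1.** *Suppose that, at every state, both boundary alternatives attain the maximum in (2) for $n=1$. Then both attain it for every $n\ge1$. In particular, every boundary policy is optimal, and KG is optimal.*

*Proof.* Let $n\ge2$ and assume the claim for $n-1$. Fix a state $s$ and an alternative $y$, and let $x$ be the pivot of $y$. By Lemma 4.1, $V_{n-1}=P_xV_{n-2}$ at every state that can result from measuring $y$. Hence, by (1),

$$P_yV_{n-1}(s)=P_yP_xV_{n-2}(s)=P_xP_yV_{n-2}(s)\le P_xV_{n-1}(s).$$

Thus every alternative is matched or beaten by a boundary alternative. Taking $y$ to be each boundary alternative in turn shows that the two have equal value. $\square$

**COROLLARY 4.1.** *Under the hypothesis of Theorem 4.1, the optimal value can be attained under either of the following restrictions.*

(i) *One arbitrary alternative, named in advance, is never measured.*

(ii) *Measurements are made two at a time, with a single final measurement if $N$ is odd.*

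*Proof.* For (i), always measure the pivot of the named alternative. For (ii), measure both boundary alternatives. The second is still on the boundary after the first is measured. $\square$

Part (i) allows one alternative to be an outside option of known value.

## 5. Optimality under symmetric learning.

In this section the scores are posterior means, so the chain generated by the kernel is a martingale. The terminal reward $V_0(s)$ is the sum of the $k$ largest scores. Define

$$g(a,b):=\mathbb E\max(X^a,b)-\max(a,b).$$

This is the value of one measurement of an alternative with mean $a$ whose only rival has mean $b$.

**DEFINITION 5.1.** *Learning is symmetric if $g(a,b)=g(b,a)$ for all $a,b\in I$.*

**THEOREM 5.1.** *For a martingale kernel, the following are equivalent.*

(i) *Learning is symmetric.*

(ii) *Every boundary policy is optimal for all $M$, $k$, $N$, and all initial means.*

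*When these hold, KG is optimal for all $M$, $k$, $N$, and all initial means.*

*Proof.* Taking $M=2$ and $k=N=1$ shows that (ii) implies (i).

Assume (i). Since $\mathbb EX^a=a$, we have $g(a,b)=\mathbb E(b-X^a)^+$ for $b\le a$ and $g(a,b)=\mathbb E(X^a-b)^+$ for $b\ge a$. So $g(a,b)$ does not increase as $b$ moves away from $a$.

Label the alternatives by rank. Measuring $y$ can change the selected set only by exchanging $y$ with its pivot. The gain $P_yV_0(s)-V_0(s)$ is therefore

$$
\begin{aligned}
g(s_y,s_k)&=g(s_k,s_y)\le g(s_k,s_{k+1}) &&\text{if } y\ge k+1,\\
g(s_y,s_{k+1})&=g(s_{k+1},s_y)\le g(s_{k+1},s_k) &&\text{if } y\le k.
\end{aligned}
$$

The two upper bounds are equal, and they are attained at $y=k+1$ and $y=k$. Theorem 4.1 applies. $\square$

We give three families of examples.

*Example 5.1 (two-point priors).* Let the true values be independent and lie in $\{0,1\}$, with arbitrary prior probabilities. Let the observation densities satisfy $f_1(z)=f_0(-z)$. After centering, this includes normal noise and binary tests with equal error rates. The Bayes rule gives

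$$\mathbb E\max(X^a,b)=\int\max\{af_1,\ b(af_1+(1-a)f_0)\}=ab+\int\max\{a(1-b)f_1,\ b(1-a)f_0\}.$$

The substitution $z\mapsto-z$ exchanges $a$ and $b$, so learning is symmetric.

*Example 5.2 (additive components).* If $X^a=a+\xi$, with $\xi$ integrable and symmetric about zero, then $g(a,b)=\mathbb E(\xi-|a-b|)^+$. This is situation (ii) of section 1 when each design has at least $N$ unrevealed components distributed as $\xi$.

*Example 5.3 (diffusions).* Let a measurement run $dX=\alpha(X)\,dB$ for a fixed time $t$. Assume that $\alpha$ is continuous and positive on an open interval, that the endpoints are not reached, and that $X$ is a martingale. The transition density $p_r(a,b)$ with respect to $db/\alpha(b)^2$ is symmetric, and the expected local time at $b$ is $\int_0^tp_r(a,b)\,dr$ [3, Part I, Chapter II]. Tanaka's formula gives $g(a,b)=\frac12\int_0^tp_r(a,b)\,dr$, which is symmetric.

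Symmetry does not require equal posterior variances. In Example 5.1, take $k=1$ and prior means $0.99$, $0.98$, and $0.5$. The third alternative is by far the most uncertain, yet it is optimal to begin with either of the first two, however large the budget.

## 6. Minimax optimality for normal populations.

Now let a measurement of $x$ return $\theta_x+\varepsilon$, where $\theta\in\mathbb R^M$ is unknown and the errors are independent $\mathcal N(0,v)$ with $v>0$. A standard $c$ is known, and $x$ is *good* if $\theta_x>c$. A *procedure* takes $N$ measurements adaptively and then selects $k$ alternatives. Let $\Gamma$ be the number of good alternatives it selects.

For $1\le m<M$ and $\delta>0$, let $\Theta(m,\delta)$ be the set of vectors with $m$ coordinates at least $c+\delta$ and all other coordinates at most $c-\delta$. For a set $G$ of alternatives, let $\theta^G$ be the *two-level configuration* equal to $c+\delta$ on $G$ and to $c-\delta$ elsewhere.

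The *boundary procedure* first permutes the labels uniformly at random. It gives each alternative the score

$$s_x:=\sum(\text{observation}-c),$$

where the sum is over the measurements of $x$ made so far. It follows any boundary policy for these scores and selects the $k$ highest-ranked alternatives. We write $\mathbb E^*$ for expectation under this procedure.

**THEOREM 6.1.** *Let $u$ be nondecreasing, and let $\pi$ be any procedure, possibly depending on $m$, $\delta$, $v$, $u$, and $N$. For every $\theta\in\Theta(m,\delta)$,*

$$\mathbb E^*_\theta\,u(\Gamma)\ \ge\ \binom Mm^{-1}\sum_{|G|=m}\mathbb E^\pi_{\theta^G}\,u(\Gamma). \tag{3}$$

The proof is in Appendix A. It first shows that the boundary procedure is a KG policy for the uniform prior on the $\theta^G$, and is Bayes optimal by Theorem 4.1. A second use of Lemma 4.1 shows that these configurations are least favorable.

**COROLLARY 6.1.** *For every $m$, $\delta$, $v$, $N$, and nondecreasing $u$, the boundary procedure has the following properties.*

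(i) *It maximizes $\inf_{\theta\in\Theta(m,\delta)}\mathbb E_\theta\,u(\Gamma)$ over all procedures.*

(ii) *At each two-level configuration, it makes $\Gamma$ stochastically largest among procedures that are invariant under relabeling.*

(iii) *It maximizes $\mathbb E\,u(\Gamma)$ under every exchangeable prior on two-level configurations, including priors under which $m$ and $\delta$ are random.*

*Proof.* The average in (3) is at least the infimum for $\pi$, which gives (i). For an invariant procedure its terms are all equal, which gives (ii). Conditioning on $(m,\delta)$ gives (iii). $\square$

With $m=k$ and $u(\Gamma)=1_{\{\Gamma=k\}}$, part (i) gives the exact maximin procedure for the probability of selecting the $k$ best populations when a separating standard is known.

## 7. Bound on suboptimality for normal priors.

We turn to the model of [8], with $k=1$. The true values have independent normal priors with means $\mu_x^0$ and precisions $\beta_x^0$. The noise is normal with precision $\beta^\epsilon\in(0,\infty)$. Measuring $x$ adds $\tilde\sigma(\beta_x)Z$ to $\mu_x$ and $\beta^\epsilon$ to $\beta_x$, where $Z$ is standard normal and

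$$\tilde\sigma(b)^2=\frac{\beta^\epsilon}{b(b+\beta^\epsilon)}.$$

Let $h(z):=\mathbb E(Z-z)^+$. By [8, Theorem 4.1], KG maximizes the *factor*

$$\tilde\sigma(\beta_x)\,h\!\left(\frac{|\mu_x-\max_{x'\ne x}\mu_{x'}|}{\tilde\sigma(\beta_x)}\right), \tag{4}$$

which is zero if $\beta_x=\infty$. In this section ties may be broken arbitrarily. We write $V^{KG}$ and $V^*$ for the values of KG and of an optimal policy with $N\ge1$ measurements.

We assume that some alternative is not known exactly. Among those that are, only the best affects the problem, so we delete the others. We may then label the alternatives so that $\beta_1^0\le\dots\le\beta_M^0$, with only $\beta_M^0$ possibly infinite.

### 7.1. The constant-step problem.

Let $F_n^\sigma$ be the optimal value function in Example 5.2 with $k=1$ and $\xi=\sigma Z$, where $\sigma>0$. Let $P_x^\sigma$ be its transition operators. By Theorem 5.1, always measuring the leader attains $F_n^\sigma$.

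Fix $q\in(0,1)$ and let $\mathbb P(T=n)=(1-q)q^n$ for $n\ge0$. Let $D$ be the maximum over times $0,\dots,T$ of an independent random walk that starts at zero and has standard normal steps. Let $D_1,\dots,D_M$ be independent copies of $D$.

**THEOREM 7.1.** *The constant-step values have the generating function*

$$H^\sigma(\mu):=\sum_{n\ge0}(1-q)q^nF_n^\sigma(\mu)=\mathbb E\max_x(\mu_x-\sigma D_x)+\sigma\,\mathbb ED. \tag{5}$$

*For $n\ge1$ they satisfy*

$$0\le F_n^\sigma(\mu)-F_{n-1}^\sigma(\mu)\le\frac{\sigma}{\sqrt{2\pi n}}, \tag{6}$$

*with equality on the right when $M>n$ and all means are equal.*

The formula also bounds the cost of measuring away from the boundary.

**LEMMA 7.1.** *Let $\ell$ be the leader, let $d_i:=\mu_\ell-\mu_i$, and define*

$$r_j^\sigma(\mu):=H^\sigma(\mu)-(1-q)\mu_\ell-qP_j^\sigma H^\sigma(\mu).$$

*Then $r_\ell^\sigma(\mu)=0$, and for $j\ne\ell$,*

$$r_j^\sigma(\mu)\le(1-q)\sum_{i\ne j,\ell}(d_j-d_i)^+\,\mathbb P(\sigma D>d_i).$$

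Both results are proved in Appendix A.

### 7.2. The bound.

For the rest of this section let

$$\sigma:=\tilde\sigma(\beta_1^0),\qquad \tau:=\frac1{\beta_1^0}\Big(N\beta^\epsilon+\sum_{x=1}^{M-1}(\beta_x^0-\beta_1^0)\Big). \tag{7}$$

The sum omits the alternative that is known best.

**THEOREM 7.2.** *For every independent normal prior and every $N\ge1$, with $\sigma$ and $\tau$ given by (7),*

$$F_N^\sigma(\mu^0)-6\sigma\sqrt{N\tau}\ \le\ V^{KG}\ \le\ V^*\ \le\ F_N^\sigma(\mu^0).$$

The proof is in Appendix A. The idea is that KG passes over a higher-ranked alternative only when that alternative has greater precision. Lemma 7.1 charges the resulting loss to the excess precision, whose total is controlled by $\tau$.

Corollary 6.1 of [8] bounds $V^*-V^{KG}$ by $\sigma(N-1)/\sqrt{2\pi}$. The upper bound in Theorem 7.2 improves this whatever the size of $\tau$.

**COROLLARY 7.1.** *For every independent normal prior,*

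$$V^*-\max_x\mu_x^0\le\sum_{n=1}^N\frac{\sigma}{\sqrt{2\pi n}},\qquad V^*-V^{KG}\le\sum_{n=1}^{N-1}\frac{\sigma}{\sqrt{2\pi n}}.$$

*For each $N$, the coefficient of $\sigma$ in the first inequality is best possible.*

*Proof.* The first inequality follows from Theorem 7.2 and (6). Apply it after the first measurement of an optimal policy. This bounds $V^*$ by the best one-measurement value plus the second sum. KG attains the best one-measurement value, and $\max_x\mu_x^n$ is a submartingale, so the second inequality follows. For sharpness, take $M>N$ identical priors and let $\beta^\epsilon\to0$ in Theorem 7.2. $\square$

### 7.3. Optimality under weak information.

Define the *efficiency* of KG by

$$\mathcal E:=\frac{V^{KG}-\max_x\mu_x^0}{V^*-\max_x\mu_x^0}.$$

Let $d$ be the gap between the two largest prior means. When $N\beta^\epsilon$ is small, the measurements can move a mean by an amount of order $\sigma\sqrt N$, so this is the scale of gaps they can overturn.

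**DEFINITION 7.1.** *For fixed prior precisions, KG is optimal under weak information if $\mathcal E\to1$ along every sequence of $(N,\beta^\epsilon,\mu^0)$ for which $N\beta^\epsilon\to0$ and $d/(\sigma\sqrt N)$ stays bounded.*

**THEOREM 7.3.** *KG is optimal under weak information if and only if $\beta_1^0=\dots=\beta_{M-1}^0$. More precisely:*

(i) *If these precisions are equal, then*

$$\mathcal E\ge1-\frac{6\sqrt{N\beta^\epsilon/\beta_1^0}}{h\big(d/(\sigma\sqrt N)\big)}.$$

(ii) *Otherwise, let $\lambda:=\beta_1^0/\beta_{M-1}^0<1$. For every $\eta>0$ there is a sequence as in Definition 7.1, with $N=2$, along which $\limsup\mathcal E\le\sqrt\lambda+\eta$.*

The proof is in Appendix A. The condition is automatic for $M=2$, in agreement with [8, Theorem 7.2].

For general variances, even the simplest ordering property of KG fails for the optimal policy. KG never measures an alternative whose mean and variance are both strictly smaller than those of another.

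**PROPOSITION 7.1.** *There is a problem with independent normal priors, positive common noise variance, $M=3$, and $N=2$, in which the only optimal first measurement is of an alternative whose mean and variance are both strictly smaller than those of another alternative.*

The example is given in Appendix A.

## 8. Conclusion.

Under symmetric learning, looking further ahead than one measurement gains nothing, for any number of alternatives and any budget. The same argument yields an exactly minimax sequential procedure for normal populations separated by a known standard. It also identifies the normal priors for which KG is optimal under weak information.

The exact results require a fixed budget and a common kernel or common noise variance. The minimax result requires that the standard be known and that no mean lie inside the margin. For independent normal priors at a fixed noise level we prove only a bound, and its lower estimate is informative only when $\tau$ is small. We do not know whether the rate $\sqrt\tau$ is sharp, nor which policy is optimal under weak information when the condition of Theorem 7.3 fails.

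## Appendix A. Proofs.

### Proof of Theorem 6.1.

Take $c=0$, and ignore the initial permutation until the end. Let $A(s)$ be the set of the $k$ highest-ranked alternatives.

*Step 1: Reduction to section 3.* Put $L_x:=\exp(2\delta s_x/v)$. For any procedure, the likelihood ratio of $\theta^G$ to $\theta^\emptyset$ is $\prod_{x\in G}L_x$, evaluated at the final scores. If the procedure selects the set $A$, then

$$\sum_{|G|=m}\mathbb E_{\theta^G}u(\Gamma)=\mathbb E_{\theta^\emptyset}R(A,L),\qquad R(A,L):=\sum_{|G|=m}u(|G\cap A|)\prod_{x\in G}L_x.$$

If $|A'|=k-1$ and $x,y\notin A'$ are distinct, then

$$R(A'\cup\{y\},L)-R(A'\cup\{x\},L)=(L_y-L_x)\,B(A';x,y), \tag{8}$$

where

$$B(A';x,y):=\sum_{\substack{|G|=m-1\\ x,y\notin G}}\big[u(|G\cap A'|+1)-u(|G\cap A'|)\big]\prod_{i\in G}L_i\ \ge0.$$

Hence $A(s)$ maximizes $R(\cdot,L)$. Set $V_0(s):=R(A(s),L)$. Under $\theta^\emptyset$ we are in the model of section 3, and a measurement of $x$ multiplies $L_x$ by an independent lognormal variable $\Lambda$ with mean one.

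*Step 2: The one-step condition.* Let $f_\pm$ be the densities of $\mathcal N(\pm\delta,v)$. Reflecting the variable of integration gives

$$\gamma(a,b):=\mathbb E(a\Lambda-b)^+=\int(af_+-bf_-)^+=\int(af_--bf_+)^+=\mathbb E(a-b\Lambda)^+.$$

Both $\gamma(a,b)$ and $\gamma(a,b)/a$ are nondecreasing in $a$, and $\gamma(a,b)$ is nonincreasing in $b$.

Label the alternatives by rank and let $A=\{1,\dots,k\}$. Since $R(A,L)$ is affine in each $L_y$, a measurement leaves its expectation unchanged. By (8), the gain from measuring $y$ is

$$P_yV_0-V_0=\begin{cases}\gamma(L_y,L_k)\,B(A\setminus\{k\};k,y)&\text{if } y\ge k+1,\\ \gamma(L_{k+1},L_y)\,B(A\setminus\{y\};y,k+1)&\text{if } y\le k.\end{cases}$$

For $y=k$ and $y=k+1$ this equals $\gamma(L_{k+1},L_k)B_0$, where $B_0:=B(A\setminus\{k\};k,k+1)$.

Let $y>k+1$. Write $B_0=\alpha+\alpha'L_y$, where $\alpha,\alpha'\ge0$ do not involve $L_k$, $L_{k+1}$, or $L_y$. Exchanging the labels $y$ and $k+1$ shows that $B(A\setminus\{k\};k,y)=\alpha+\alpha'L_{k+1}$. Since $L_y\le L_{k+1}$, the two monotonicity properties in $a$ give

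$$\gamma(L_y,L_k)(\alpha+\alpha'L_{k+1})\le\gamma(L_{k+1},L_k)(\alpha+\alpha'L_y).$$

Let $y<k$, and again write $B_0=\alpha+\alpha'L_y$. Exchanging $y$ and $k$ shows that $B(A\setminus\{y\};y,k+1)=\alpha+\alpha'L_k\le B_0$. Also $\gamma(L_{k+1},L_y)\le\gamma(L_{k+1},L_k)$.

Thus both boundary alternatives maximize the gain. By Theorem 4.1, every boundary policy, followed by selection of $A(s^N)$, maximizes $\sum_{|G|=m}\mathbb E_{\theta^G}u(\Gamma)$.

*Step 3: Two-level configurations are least favorable.* Fix $G$ with $|G|=m$. Let $P_x^G$ be the operator that adds an independent $\mathcal N(\theta_x^G,v)$ variable to $s_x$. These operators commute. Put $w_0(s):=u(|G\cap A(s)|)$. We claim that

$$w_n(s):=P_x^Gw_{n-1}(s),\qquad x\text{ a boundary alternative at }s, \tag{9}$$

does not depend on which boundary alternative is used.

Let $x$ and $y$ have ranks $k$ and $k+1$. Measuring either can change $A(s)$ only by exchanging them. If both or neither belong to $G$, this does not change $w_0$. Otherwise $\theta_x^G=-\theta_y^G$, and the two exchange probabilities

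$$\mathbb P(\theta_x^G+\varepsilon<s_y-s_x)\quad\text{and}\quad\mathbb P(\theta_y^G+\varepsilon>s_x-s_y)$$

are equal. This proves the claim for $n=1$. For $n\ge2$, Lemma 4.1 and induction give

$$P_x^Gw_{n-1}(s)=P_x^GP_y^Gw_{n-2}(s)=P_y^GP_x^Gw_{n-2}(s)=P_y^Gw_{n-1}(s).$$

So $w_N(0)$ is the expected reward of every boundary policy under $\theta^G$.

Next, for any alternative $i$, the function $w_n$ is nondecreasing in $s_i$ if $i\in G$ and nonincreasing in $s_i$ otherwise. This holds for $w_0$, because raising $s_i$ can change $A(s)$ only by bringing in $i$. For the induction step, fix the other scores and let $x$ be the pivot of $i$. By Lemma 4.1, (9) holds with this same $x$ for every value of $s_i$, and $P_x^G$ preserves monotonicity in $s_i$.

Now let $\theta\in\Theta(m,\delta)$ have good set $G$. The difference $\theta_i-\theta_i^G$ is nonnegative on $G$ and nonpositive elsewhere. By monotonicity and (9), $w_{N-n}(s^n)$ is a submartingale under $\theta$ and any boundary policy. The expected reward under $\theta$ is therefore at least that under $\theta^G$. The initial permutation makes $G$ uniform, and Step 2 gives (3). $\square$

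### Proof of Theorem 7.1 and Lemma 7.1.

By scaling, take $\sigma=1$ and omit it from the notation. Let $\hat H$ be the right side of (5), and let $\hat r_j$ be defined as $r_j$, with $\hat H$ in place of $H$.

Let $\zeta:=Z-D'$, where $Z$ and the copy $D'$ of $D$ are independent of each other and of everything else. Conditioning on the first step of the walk shows that $-D$ is zero with probability $1-q$, and otherwise is distributed as $\min(0,\zeta)$. Taking expectations gives

$$(1-q)\,\mathbb ED=q\,\mathbb E\zeta^+. \tag{10}$$

Fix $j$. Put $J:=\max_{i\ne j}(\mu_i-\mu_j-D_i)$ and $U:=J^+$. Then

$$
\begin{aligned}
\hat H(\mu)&=\mu_j+\mathbb ED+(1-q)\mathbb EU+q\,\mathbb E\max\{\min(0,\zeta),J\},\\
P_j\hat H(\mu)&=\mu_j+\mathbb ED+\mathbb E\max\{\zeta,J\}.
\end{aligned}
$$

We also have

$$\max\{\zeta,J\}-\max\{\min(0,\zeta),J\}=(\zeta-U)^+=\zeta^+-\min(\zeta^+,U).$$

Combining these with (10) yields

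$$\hat r_j=\mathbb E\kappa(U)-(1-q)d_j,\qquad \kappa(t):=(1-q)t+q\,\mathbb E\min(\zeta^+,t). \tag{11}$$

For the leader, $U=0$ and $d_\ell=0$, so $\hat H=(1-q)\mu_\ell+qP_\ell\hat H$. Iterate this identity along the policy that always measures the leader. The remainder vanishes because $\hat H(\mu)-\max_x\mu_x$ is bounded and $\mathbb E|\max_x\mu_x^n|$ grows at most linearly. That policy attains every $F_n$, so $\hat H=H$. This proves (5) and $r_\ell=0$.

If $j$ is ranked second, Theorem 5.1 gives $F_n=P_jF_{n-1}$ for all $n\ge1$, and hence $r_j=0$. With $M=2$, equation (11) becomes

$$\mathbb E\kappa\big((t-D)^+\big)=(1-q)t\qquad\text{for all }t\ge0. \tag{12}$$

For general $M$ and $j\ne\ell$, write $U=\max_{i\ne j}U_i$, where $U_i:=(d_j-d_i-D_i)^+$. Since $\kappa\ge0$, equations (11) and (12) give

$$r_j=\mathbb E[\kappa(U)-\kappa(U_\ell)]\le\sum_{i\ne j,\ell}\mathbb E\big[\kappa(U_i)1_{\{U_i>U_\ell\}}\big].$$

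The event $U_i>U_\ell$ implies $D_\ell>d_i$, and $D_\ell$ is independent of $U_i$. Applying (12) to each term proves Lemma 7.1.

It remains to prove (6). Let $\Delta_n$ be the gap between the two largest means when the leader is always measured. Then

$$F_n-F_{n-1}=\mathbb Eh(\Delta_{n-1}),\qquad \Delta_n\ge(\Delta_{n-1}+Z^n)^+,$$

where $Z^n$ is the $n$th increment. Thus $\Delta_n\ge W_n$, where $W_0=0$ and $W_n=(W_{n-1}+Z^n)^+$.

By time reversal, $W_n$ is distributed as $\max_{0\le i\le n}\Sigma_i$, where $\Sigma_i:=Z^1+\dots+Z^i$. Kac's formula [18] states that the expectation of this maximum is $\sum_{i=1}^n\mathbb E\Sigma_i^+/i$. Since $h$ is decreasing,

$$F_n-F_{n-1}\le\mathbb Eh(W_{n-1})=\mathbb EW_n-\mathbb EW_{n-1}=(2\pi n)^{-1/2}.$$

If $M>n$ and all means start at zero, then up to time $n$ at most one mean is positive and at least one is zero. The largest mean then follows $W$ exactly, and equality holds. $\square$

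### Proof of Theorem 7.2.

*Step 1: The upper bound.* Each $F_n^\sigma$ is convex, by induction on (2). By Jensen's inequality, adding a centered normal increment of standard deviation at most $\sigma$ to coordinate $x$ gives an expected value of $F_{n-1}^\sigma$ at most $P_x^\sigma F_{n-1}^\sigma\le F_n^\sigma$. Any adaptive sequence of such increments therefore satisfies

$$\mathbb E\max_x\mu_x^n\le F_n^\sigma(\mu^0). \tag{13}$$

In particular, $V^*\le F_N^\sigma(\mu^0)$.

*Step 2: The decisions of KG.* Consider a time before $N$, and let $j$ be the alternative that KG measures. For $x<M$ put $\eta_x:=\beta_x/\beta_1^0-1$. By (7) and the formula for $\tilde\sigma$,

$$\sum_{x<M}\eta_x\le\tau,\qquad \frac\sigma{1+\eta_x}\le\tilde\sigma(\beta_x)\le\sigma.$$

Set $a:=\sigma/(1+\tau)$. The factor (4) is strictly increasing in $\tilde\sigma(\beta_x)$ and decreasing in the gap. The two highest-ranked alternatives have the smallest gap, and one of them is not $M$. Hence $\tilde\sigma(\beta_j)\ge a$.

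Use the notation $\ell$ and $d_i$ of Lemma 7.1, and suppose $j\ne\ell$. For $i\notin\{j,\ell\}$, put $i':=i$ if $i\ne M$ and $i':=\ell$ if $i=M$. The map $i\mapsto i'$ is injective and avoids $M$. We claim that

$$(d_j-d_i)^+\le\eta_{i'}(d_i+\sigma). \tag{14}$$

Write $\eta=\eta_{i'}$. The gap of $i'$ in (4) is at most $d_i$, and its factor is at most that of $j$. Therefore

$$h\big((1+\eta)d_i/\sigma\big)\le(1+\eta)\,h(d_j/\sigma). \tag{15}$$

Let $\bar\Phi$ be the normal tail function. Its log-concavity gives $\bar\Phi(z+t)\le2\bar\Phi(z)\bar\Phi(t)$ for $z,t\ge0$. Integrating over $t$ gives $h(z)\le\sqrt{2/\pi}\,\bar\Phi(z)\le-h'(z)$, so

$$h(z+t)\le e^{-t}h(z)\qquad\text{for }z,t\ge0. \tag{16}$$

By (15) and (16), $d_j/\sigma-(1+\eta)d_i/\sigma\le\log(1+\eta)\le\eta$. This proves (14).

*Step 3: An average over horizons.* Take $q=N/(N+1)$, so that $\mathbb ET=N$. Kac's formula gives $\mathbb ED\le\mathbb E\sqrt T\le\sqrt N$. Apply Lemma 7.1 with step size $a$, followed by (14) and Markov's inequality:

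$$r_j^a\le(1-q)\,\tau\,(a\,\mathbb ED+\sigma)\le2(1-q)\tau\sigma\sqrt N.$$

This also holds when $j=\ell$.

Extend the process beyond time $N$ by adding independent increments $aZ$ to the current leader. Let $v_n:=\mathbb E\max_x\mu_x^n$. The sequence $v_n$ is nondecreasing, and $v_N=V^{KG}$. Every increment has standard deviation at least $a$, and $H^a$ is convex. So, for all $n\ge0$,

$$\mathbb EH^a(\mu^n)\le(1-q)v_n+q\,\mathbb EH^a(\mu^{n+1})+2(1-q)\tau\sigma\sqrt N.$$

Iterating gives $H^a(\mu^0)\le\sum_n(1-q)q^nv_n+2\tau\sigma\sqrt N$. By (5),

$$H^\sigma-H^a\le(\sigma-a)\,\mathbb ED\le\tau\sigma\sqrt N.$$

The losses $b_n:=F_n^\sigma(\mu^0)-v_n$ are nonnegative by (13), and we have shown that

$$\sum_{n\ge0}(1-q)q^nb_n\le3\tau\sigma\sqrt N. \tag{17}$$

*Step 4: The horizon $N$.* For $n\le N$, inequality (6) gives

$$F_N^\sigma-F_n^\sigma\le\sigma(\sqrt N-\sqrt n)\le\sigma(N-n)/\sqrt N.$$

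Since $v_n\le v_N$, it follows that $b_n\ge\big(b_N-\sigma(N-n)/\sqrt N\big)^+$. Taking $n=0$, where $b_0=0$, shows that $b_N\le\sigma\sqrt N$. Also $(1-q)q^n\ge1/(2eN)$ for $n\le N$. The left side of (17) is therefore at least

$$\frac1{2eN}\int_0^N\Big(b_N-\frac{\sigma t}{\sqrt N}\Big)^+dt=\frac{b_N^2}{4e\sigma\sqrt N}.$$

Hence $b_N^2\le12e\,\sigma^2N\tau\le36\,\sigma^2N\tau$. $\square$

### Proof of Theorem 7.3.

In the constant-step problem, measuring the initial leader $N$ times gains $\sigma\sqrt N\,h(d/(\sigma\sqrt N))$. This is a lower bound on $F_N^\sigma(\mu^0)-\max_x\mu_x^0$. Theorem 7.2 gives

$$\mathcal E\ge1-\frac{6\sigma\sqrt{N\tau}}{F_N^\sigma(\mu^0)-\max_x\mu_x^0},$$

and (i) follows because $\tau=N\beta^\epsilon/\beta_1^0$ in that case.

For (ii), note that $M\ge3$. Fix $\lambda'\in(0,\lambda)$ and $t>0$, and define $t'>t$ by $h(t')=\lambda'h(t)$. Take $N=2$ and

$$\mu_M^0=0,\qquad\mu_{M-1}^0=-\lambda t\sigma,\qquad\mu_1^0=-t'\sigma,$$

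with all other means equal to $-1$. Let $\beta^\epsilon\to0$. Then $\sigma\to0$ and $\tilde\sigma(\beta_{M-1}^0)/\sigma\to\lambda$.

After division by $\sigma$, the factor of $M-1$ tends to $\lambda h(t)$, the factor of $1$ equals $\lambda'h(t)$, and the factors of $2,\dots,M-2$ tend to zero. So for small $\beta^\epsilon$, KG first measures $M-1$ or $M$.

The final means satisfy $\max_x\mu_x\le\mu_M+\sum_{x<M}(\mu_x-\mu_M)^+$, and $\mathbb E\mu_M=0$. Each difference $\mu_x-\mu_M$ receives two conditionally normal increments. By Jensen's inequality, we may replace their standard deviations by deterministic upper bounds. In units of $\sigma$, these bounds tend to $(\lambda,\lambda)$ for $x=M-1$ and to $(\lambda,1)$ for the other $x$. The alternatives with mean $-1$ contribute $o(\sigma)$.

The optimal policy does at least as well as measuring alternative $1$ twice. Consequently

$$\limsup\mathcal E\le\frac{\lambda\sqrt2\,h(t/\sqrt2)+\sqrt{1+\lambda^2}\,h\big(t'/\sqrt{1+\lambda^2}\big)}{\sqrt2\,h(t'/\sqrt2)}. \tag{18}$$

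Now let $t\to\infty$. By (16), $t'-t$ is bounded. Since $h(z)\sim\varphi(z)/z^2$, where $\varphi$ is the normal density, we get $t'^2-t^2\to2\log(1/\lambda')$. Hence $h(t'/\sqrt2)/h(t/\sqrt2)\to\sqrt{\lambda'}$.

The second term in the numerator of (18) is negligible because $1+\lambda^2<2$. So the right side of (18) tends to $\lambda/\sqrt{\lambda'}$. Choosing $\lambda'$ close to $\lambda$ and then fixing $t$ large proves (ii). $\square$

### Proof of Proposition 7.1.

We first take noiseless measurements, and do not label the alternatives by precision. Let the true values be

$$Y_1\sim\mathcal N(1,1),\qquad Y_2\sim\mathcal N(0,1),\qquad Y_3\sim\mathcal N(-bz,b^2),$$

where $b\to\infty$ and $z$ solves $b\,h(z)=h(1)$. Then $z\to\infty$ and $z=O(\sqrt{\log b})$.

Put $\psi(y):=\mathbb E(Y_3-y)^+$ and $p:=\mathbb P(Y_3>0)$. We have $p\to0$ and $p\ge h(z)=h(1)/b$. For fixed $y\ge0$,

$$\frac{h(1)-\psi(y)}p=\int_0^y\frac{\bar\Phi(z+t/b)}{\bar\Phi(z)}\,dt\longrightarrow y, \tag{19}$$

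and the left side lies in $[0,y]$.

Let $Q_x$ be the value of measuring $x$ first and then acting optimally. Write $U=Y_1$ when $x=1$ and $U=1-Y_2$ when $x=2$. In both cases $U\sim\mathcal N(1,1)$. The largest mean after the first measurement is $U^+$ in the first case and $1+U^-$ in the second. These have the same expectation, $1+h(1)$. The option of selecting alternative $3$ unmeasured is worth at most $h(bz)=o(p)$. Thus

$$
\begin{aligned}
Q_1&=1+h(1)+\mathbb E\max\{h(|U|),\psi(U^+)\}+o(p),\\
Q_2&=1+h(1)+\mathbb E\max\{h(|U|),\psi(1+U^-)\}+o(p).
\end{aligned}
$$

By (19) and dominated convergence,

$$\frac{Q_2-Q_1}p\longrightarrow\mathbb E\big[(U-1)1_{\{|U|>1\}}\big]=\varphi(0)-\varphi(2)>0.$$

If alternative $3$ is measured first, the first gain is $\psi(1)\to h(1)$. The second gain is at most $h(0)$, and it equals $h(1)$ with probability at least $1-p$. So $Q_3\to1+2h(1)$. This is strictly less than

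$$\lim Q_2=1+h(1)+\mathbb E\max\{h(|U|),h(1)\}.$$

For a large fixed $b$, alternative $2$ is therefore the only optimal first measurement. Each $Q_x$ is continuous in the standard deviations of the changes in posterior means. These are continuous in the positive prior variances and in the noise variance, including at zero noise. The conclusion thus survives slightly reducing the variance of $Y_2$ and making the noise variance slightly positive. $\square$
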